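\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\dev}{\operatorname{dev}}
\title{Optimal Birth Control with Size-Dependent Diffusion:\\ A Uniqueness Criterion and a Dichotomy for Spatial Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract} :
We minimize the total population plus a control cost $\int g(\beta)$ in a linear size-structured model with diffusion. The fertility $\beta$ ranges over a fixed interval, and $g$ is continuous and strictly decreasing. We prove that there is exactly one optimal control for all data and all horizons if and only if $g$ is a convex function of $\log\beta$. We then consider a habitat in which no coefficient depends on position. If $g$ has this convexity, or if the diffusion rate is the same at all sizes that newborns can reach, nothing is lost by using spatially uniform controls. In every other case, any pattern can be forced. Given a region of positive measure, there are time-dependent reproduction and inflow rates, independent of position, for which every nearly optimal control has the shape of that region, up to a symmetry of the habitat and an arbitrarily small relative error.

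\section{Introduction}

Two questions arise in any campaign to lower the fertility of an invasive species. Is there a single best policy? And if the habitat is the same everywhere, should it be treated everywhere in the same way? The second question is of particular interest for insects, whose mobility changes greatly during development.

Size-structured models with diffusion were analyzed by semigroup methods by Webb \cite{Webb} and Kato \cite{Kato}. The optimal control theory of structured populations is developed in \cite{Anita,BI}. Birth control of size-structured populations without diffusion is treated in \cite{HeLiu,LiuLiu}, and optimality systems with age-dependent diffusion are derived in \cite{YWL}. Kumar and Abbas \cite{KA} posed the birth control problem with a constant diffusion rate. They state existence and uniqueness of the optimal control under a smallness condition, which makes a fixed point map a contraction.

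Conditions of this type are usual when the control multiplies the state. A recent uniqueness theorem for all horizons \cite{ED} concerns scalar controls of exponentially stable systems and still needs a large control weight. Examples of nonuniqueness for semilinear problems are given in \cite{Pighin}. For finite-dimensional positive systems, a logarithmic change of variables is known to give convexity \cite{Kingman,Colaneri,OKL}.

The second question is the control counterpart of Turing's \cite{Turing}. Brock and Xepapadeas \cite{BX} showed that diffusion can destabilize a uniform steady state of an optimality system. Such an instability does not tell whether a pattern is optimal. In numerical studies, patterned steady states were not optimal for a shallow lake model \cite{GU}, but they outperformed uniform ones for a vegetation model \cite{Uecker}. For a stationary logistic equation, optimal resource distributions are known to be bang-bang and to fragment as diffusion vanishes \cite{MNP}. We know of no earlier description of the patterns that can be globally optimal in a homogeneous habitat.

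Motivated by \cite{KA}, we answer both questions for that model, with a general decreasing cost $g$ and a diffusion rate $k(s)$ that may depend on size. Call $g$ geometrically convex if it is a convex function of $\log\beta$.
\begin{itemize}
\item There is exactly one optimal control for all data if and only if $g$ is geometrically convex (Theorem \ref{unique}). For the quadratic effort cost, this means that the treatment can lower fertility by at most one half. The cost of \cite{KA} is never geometrically convex.
\item In a homogeneous habitat, uniform controls achieve the infimum if $g$ is geometrically convex, or if $k$ is constant on the sizes that newborns reach (Theorem \ref{flat}).
\item Otherwise every pattern occurs (Theorem \ref{main}). This is our main result. The habitat, horizon, growth rate, homogeneous mortality and diffusion rate are given, and $k$ may be arbitrarily close to a constant. We start from an empty habitat and choose only a reproduction coefficient $r(s,t)$ and an inflow of newborns $C(t)$. For the cost of \cite{KA} and any region $E$ of positive measure, this can be done so that every nearly optimal control spends almost all of its effort on a copy of $E$.
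\end{itemize}
The coefficients in the last result are designed for $E$ and depend on time. We make no such claim for time-independent coefficients.

The sufficiency part of the first result adapts the logarithmic convexity of \cite{Kingman,Colaneri,OKL}. For the main result, we show that a failure of geometric convexity turns two successive generations into a switch with two optimal states. Lineages that join two such switches diffuse by different amounts when $k$ is not constant. This lets us build interactions of either sign from the heat semigroup. A separation argument then gives an interaction that singles out $E$. It rests on a random version of Arendt's theorem that diffusion determines the body \cite{Arendt}. The use of switches on separate energy scales is borrowed from the theory of spin models; see \cite{DC}.

Section 2 sets up the model. Section 3 contains the lemmas on the cost function and the heat semigroup. Section 4 gives estimates for the state and reduces pulsed reproduction to a finite network. The control problem is treated in Section 5.

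\section{Model Formulation}

Let $p(s,t,x)$ be the density of individuals of size $s\in(0,s_f)$ at time $t\in(0,T)$ and position $x\in\Omega$. Put $\Omega_T=(0,T)\times\Omega$ and $\Omega_{Ts}=(0,s_f)\times\Omega_T$. The model is
\begin{equation}\label{model}
\begin{cases}
\partial_tp+\partial_s(\gamma(s,t)p)=k(s)\Delta p-\mu(s,t,x)p+f(s,t,x)&\text{in }\Omega_{Ts},\\
\gamma(0,t)p(0,t,x)=C(t,x)+\int_0^{s_f}r(s,t,x)\beta(s,t,x)p(s,t,x)\,ds&\text{in }\Omega_T,\\
\partial_\nu p=0\ \text{ on }\partial\Omega,\qquad p(s,0,x)=p_0(s,x).
\end{cases}
\end{equation}
Here $\gamma$, $k$ and $\mu$ are the growth, diffusion and death rates, and $f$ and $C$ are inflows. The coefficient $r$ combines the female ratio with the natural reproductive schedule. The control $\beta$ belongs to the set $\mathcal U$ of measurable functions from $\Omega_{Ts}$ to $I=[\phi_l,\phi_m]$. With $p^\beta$ the corresponding solution, the problem is
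\begin{equation}\label{problem}
\text{minimize}\quad J(\beta)=\int_{\Omega_{Ts}}\big[p^\beta+g(\beta)\big]\,ds\,dt\,dx,\qquad\beta\in\mathcal U .
\end{equation}
Two examples, with $\rho>0$, are
\[
g_1(y)=\tfrac\rho2(\phi_m^2-y^2),\qquad g_2(y)=\tfrac\rho2(\phi_m-y)^2 .
\]
Up to a constant, $g_1$ is the cost of \cite{KA}, and $g_2$ is the quadratic effort cost. We call the data \emph{homogeneous} if $\mu,r,f,C,p_0$ do not depend on $x$. We call a control \emph{uniform} if it does not depend on $x$.

\subsection{Abstract Formulation}

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\Omega\subset\mathbb R^n$ is bounded, open and connected, with smooth boundary. We normalize $dx$ so that $|\Omega|=1$.
\item[(A2)] $\gamma\in C^1([0,s_f]\times[0,T])$ and $k\in C([0,s_f])$ are strictly positive.
\item[(A3)] $\mu,r,f,C,p_0$ are nonnegative, bounded and measurable.
\item[(A4)] $0\le\phi_l<\phi_m$ are constants, and $g\colon I\to\mathbb R$ is continuous and strictly decreasing. After adding a constant, $g(\phi_m)=0$.
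\end{itemize}
The bound $r<1$ of \cite{KA} can be arranged by rescaling $\beta$, which preserves the form of $g_1$ and $g_2$.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_1$ for the norm of $L^1(\Omega)$. Let $\mathcal G$ be the compact group of Euclidean isometries that map $\Omega$ onto itself.

Let $H_a=e^{a\Delta}$ be the Neumann heat semigroup. Its operators are self-adjoint, preserve positivity, fix constants and are contractions on every $L^q(\Omega)$. On $L^2(\Omega)$ they are compact and holomorphic in $a$ for $\operatorname{Re}a>0$. Also $H_a\varphi\to\varphi$ as $a\to0$ and $H_a\varphi\to\int_\Omega\varphi$ as $a\to\infty$. Let $(X_a)_{a\ge0}$ be the stationary reflected Brownian motion with transition semigroup $H_a$. It is reversible.

Let $\psi(t,\tau)$ be the size at time $t$ of an individual born at time $\tau$, so that $\partial_t\psi=\gamma(\psi,t)$ and $\psi(\tau,\tau)=0$. Let $\Lambda$ be the open set of pairs $(t,\tau)$ with $0<\tau<t<T$ for which this individual has not yet reached $s_f$. Put
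\[
s_T=\sup_\Lambda\psi,\qquad K(t,\tau)=\int_\tau^tk(\psi(t',\tau))\,dt',
\]
\[
w(t,\tau)=-\partial_\tau\psi(t,\tau)=\gamma(0,\tau)\exp\int_\tau^t\partial_s\gamma(\psi(t',\tau),t')\,dt' .
\]
The map $(t,\tau)\mapsto(\psi(t,\tau),t)$ is a diffeomorphism of $\Lambda$ onto its image. Its Jacobian $w$ lies between two positive constants $w_{\min}$ and $w_{\max}$.

Let $P(t,\tau)$ be the evolution operator from time $\tau$ to time $t$ of $k(\psi)\Delta-\mu(\psi,t,\cdot)$ along this characteristic. Then $e^{-T\|\mu\|_\infty}H_{K(t,\tau)}\le P(t,\tau)\le H_{K(t,\tau)}$ on nonnegative functions. A flux of newborns $b(t,x)$ produces the density
\[
(\mathcal Sb)(\psi(t,\tau),t)=w(t,\tau)^{-1}P(t,\tau)b(\tau),\qquad(t,\tau)\in\Lambda,
\]
extended by zero. Let $p^\circ\ge0$ be the bounded density produced by $p_0$ and $f$ when there are no newborns. It is obtained by the same integration along characteristics. As in \cite{Kato}, a \textbf{mild solution} of (\ref{model}) is a solution of
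\begin{equation}\label{mild}
p=p^\circ+\mathcal Sb,\qquad b=C+\int_0^{s_f}r\beta p\,ds .
\end{equation}
If $\mu$ does not depend on $x$, then $P(t,\tau)=\pi(t,\tau)H_{K(t,\tau)}$, where $\pi$ is the survival probability. In that case
\begin{equation}\label{life}
\int_{\Omega_{Ts}}\mathcal Sb=\int_0^T\sigma(\tau)\int_\Omega b(\tau)\,dx\,d\tau,\qquad
\sigma(\tau)=\int_{\{t:(t,\tau)\in\Lambda\}}\pi(t,\tau)\,dt .
\end{equation}
The function $\sigma$ is bounded, and it is bounded away from zero on compact subsets of $(0,T)$.

\section{Preliminaries}

\begin{Definition}
The cost $g$ is \textbf{geometrically convex} if $2g(\sqrt{yz})\le g(y)+g(z)$ for all $y,z\in I$.
\end{Definition}

By (A4), this means that $\phi_l>0$ and that $\xi\mapsto g(e^\xi)$ is convex. The cost $g_1$ is never geometrically convex. Since $yg_2'(y)+y^2g_2''(y)=\rho y(2y-\phi_m)$, the cost $g_2$ is geometrically convex exactly when $\phi_l\ge\phi_m/2$.

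\begin{Lemma}\label{switch}
Suppose that $g$ is not geometrically convex. Then there are $\lambda,\theta>0$ and $y_-<y_+$ in $I$ such that the minimizers on $I^2$ of
\[
\Phi(y,z)=\lambda(\theta+y)(\theta+z)+g(y)+g(z)
\]
are exactly $(y_-,y_+)$ and $(y_+,y_-)$. If $g$ is strictly concave, then $y_-=\phi_l$ and $y_+=\phi_m$.
\end{Lemma}

\begin{proof}
Put $F_{\lambda,\kappa}(y,z)=\lambda yz+\kappa(y+z)+g(y)+g(z)$. Suppose that $F_{\lambda,0}$ has a minimizer $(y_\lambda,y_\lambda)$ on the diagonal for every $\lambda>0$. The identity
\[
F_{\lambda,0}(y,y)+F_{\lambda,0}(z,z)-2F_{\lambda,0}(y,z)=\lambda(y-z)^2
\]
shows that $y_\lambda$ is unique. By compactness it is continuous in $\lambda$. It tends to $\phi_m$ as $\lambda\to0$ and to $\phi_l$ as $\lambda\to\infty$, so it takes every interior value. Given interior points $y,z$, choose $\lambda$ with $y_\lambda=\sqrt{yz}$. Minimality gives $2g(\sqrt{yz})\le g(y)+g(z)$. By continuity $g$ is geometrically convex, a contradiction.

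So for some $\lambda_0>0$ no minimizer of $F_{\lambda_0,0}$ is diagonal. By compactness the same holds for all $(\lambda,\kappa)$ near $(\lambda_0,0)$. The concave function $(\lambda,\kappa)\mapsto\min F_{\lambda,\kappa}$ is differentiable at some such point with $\lambda,\kappa>0$. There, $(yz,y+z)$ equals the gradient for every minimizer $(y,z)$. This determines the unordered pair $\{y,z\}$. Take $\theta=\kappa/\lambda$. If $g$ is strictly concave, then so is $\Phi$ in each variable, and the minimizers are corners of $I^2$.
\end{proof}

The next lemma is a form of Arendt's theorem \cite{Arendt}. We include a proof of the version we need.

\begin{Lemma}\label{rigid}
Let $V$ be a linear isometry of $L^2(\Omega)$ that commutes with $H_1$. Suppose that $V\varphi$ has the same distribution as $\varphi$ for every $\varphi$, and that $V(\varphi\varphi')=V\varphi\,V\varphi'$ for bounded $\varphi,\varphi'$. Then $V\varphi=\varphi\circ\iota$ for some $\iota\in\mathcal G$.
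\end{Lemma}

\begin{proof}
The isometry $V$ maps each eigenspace of $\Delta$ into itself, and hence onto itself. So $V$ is unitary, and it preserves $W^{1,2}(\Omega)$ and the form $\mathfrak a(\varphi,\varphi')=\int\nabla\varphi\cdot\nabla\varphi'$.

Put $\iota=(Vx_1,\dots,Vx_n)$. For polynomials $\varphi$ we have $V\varphi=\varphi\circ\iota$ and $\int\varphi\circ\iota=\int\varphi$. Thus the bounded map $\iota$ preserves the measure on $\Omega$, and $V\varphi=\varphi\circ\iota$ for all $\varphi$ by density. For $\chi,\varphi,\varphi'\in W^{1,2}\cap L^\infty$,
\[
2\int\chi\,\nabla\varphi\cdot\nabla\varphi'=\mathfrak a(\chi\varphi,\varphi')+\mathfrak a(\chi\varphi',\varphi)-\mathfrak a(\varphi\varphi',\chi).
\]
The right side is unchanged when $V$ is applied to all three functions. Taking $\varphi=x_i$ and $\varphi'=x_j$ gives $\int V\chi\,\nabla\iota_i\cdot\nabla\iota_j=\delta_{ij}\int V\chi$. Hence the Jacobian matrix of $\iota$ is orthogonal almost everywhere. So $\iota$ is Lipschitz on $\overline\Omega$ and $1$-Lipschitz on every ball in $\Omega$.

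The same argument applies to $V^{-1}$. The two resulting maps are inverse to each other almost everywhere, and therefore on $\overline\Omega$. By invariance of domain, both map $\Omega$ into $\Omega$. Since both are locally $1$-Lipschitz, $\iota$ preserves distances locally. As $\Omega$ is connected, $\iota$ is a single Euclidean isometry.
\end{proof}

Fix a Borel set $E\subset\Omega$ and a countable algebra $\mathcal A$ of subsets of $\Omega$ that contains $E$ and generates the Borel sets. Let $Z$ be the set of families $(u,v)=(u_A,v_A)_{A\in\mathcal A}$ of measurable functions $\Omega\to[0,1]$. With the product of the weak $L^2$ topologies, $Z$ is compact and metrizable. Let $z^*\in Z$ be the family $u_A=v_A=\one_A$, and put
\[
D(v)=\min_{\iota\in\mathcal G}\|v_E-\one_{\iota E}\|_1 .
\]
For $0\le\varphi\le1$ we have
\begin{equation}\label{affine}
\|\varphi-\one_{\iota E}\|_1=|E|+\langle\varphi,1-2\cdot\one_{\iota E}\rangle .
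\end{equation}
The set $\{\one_{\iota E}:\iota\in\mathcal G\}$ is norm compact in $L^2$, so $D$ is continuous on $Z$.

\begin{Proposition}\label{select}
Let $\mathcal I\subset(0,\infty)$ be an interval of positive length and let $\varepsilon>0$. There is a functional
\begin{equation}\label{energy}
\mathcal E(u,v)=\sum_{j=1}^{j_0}\kappa_j\langle v_{B_j},H_{a_j}u_{A_j}\rangle+\mathcal L(u,v)
\end{equation}
such that $\mathcal E(z^*)=0$ and $D\le\varepsilon+\mathcal E$ on $Z$. Here $\kappa_j\ne0$, $a_j\in\mathcal I$, $A_j,B_j\in\mathcal A$, and $\mathcal L$ is an affine function of finitely many of the numbers $\int u_A$, $\int v_A$.
\end{Proposition}

\begin{proof}
Consider the functions $\int u_A$, $\int v_A$ and $\langle v_B,H_au_A\rangle$, for $A,B\in\mathcal A$ and rational $a\in\mathcal I$. They are continuous on $Z$ because $H_a$ is compact. Subtract from each its value at $z^*$, and collect them in a map $\Gamma\colon Z\to\mathbb R^{\mathbb N}$.

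\emph{Step 1: if a random element $(u,v)$ of $Z$ satisfies $\Ex\Gamma=0$, then $D=0$ almost surely.} By analytic continuation and dominated convergence,
\begin{equation}\label{moments}
\Ex\langle v_B,H_au_A\rangle=\langle\one_B,H_a\one_A\rangle\qquad\text{for }0\le a\le\infty .
\end{equation}
The case $a=0$ gives $\Ex\int u_A(1-v_A)=\Ex\int v_A(1-u_A)=0$. So, almost surely, $u_A=v_A$ and this function is an indicator. For disjoint $A$ and $B$, the same case gives $\Ex\int(u_{A\cup B}-u_A-u_B)^2=0$. The case $a=\infty$ shows that $\int u_A$ has variance zero, so it equals $|A|$.

Since $\mathcal A$ is countable, $A\mapsto u_A$ is almost surely a measure-preserving homomorphism of Boolean algebras. It extends to a random linear isometry $V$ of $L^2(\Omega)$ with $V\one_A=u_A$. This isometry preserves distributions and products of bounded functions. By density, (\ref{moments}) gives $\Ex\langle V\varphi',H_aV\varphi\rangle=\langle\varphi',H_a\varphi\rangle$ for all $\varphi,\varphi'\in L^2(\Omega)$. Therefore
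\[
\Ex\|H_1V\varphi-VH_1\varphi\|_{L^2}^2=\langle\varphi,H_2\varphi\rangle-2\langle H_1\varphi,H_1\varphi\rangle+\|H_1\varphi\|_{L^2}^2=0 .
\]
Letting $\varphi$ range over a countable dense set, we see that $V$ commutes with $H_1$ almost surely. Lemma \ref{rigid} gives $v_E=\one_E\circ\iota$, so $D=0$.

\emph{Step 2: separation.} The set $\mathcal K$ of pairs $(\Ex\Gamma,\Ex D)$, over all probability measures on $Z$, is compact and convex in $\mathbb R^{\mathbb N}\times\mathbb R$. By Step 1 it is disjoint from the closed convex set $\{0\}\times[\varepsilon,\infty)$. By the Hahn--Banach theorem, a continuous linear functional separates the two sets strictly. Such a functional involves finitely many coordinates. Thus there are a finite linear combination $\mathcal E$ of components of $\Gamma$ and a number $c$ such that
\[
\mathcal E-cD>\sup_{t\ge\varepsilon}(-ct)\qquad\text{on }Z .
\]
At $z^*$ the left side vanishes, so $c>0$. Dividing $\mathcal E$ by $c$ gives the result.
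\end{proof}

\section{Existence, Uniqueness and Estimates}

\begin{Theorem}\label{state}
For each $\beta\in\mathcal U$, system (\ref{mild}) has a unique bounded solution, and it is nonnegative. If $\hat p$ is the solution for $\hat r,\hat C,\hat\beta$, with the other data unchanged, then
\begin{equation}\label{lip}
\|\hat p-p^\beta\|_{L^1(\Omega_{Ts})}\le M\big(\|\hat r\hat\beta-r\beta\|_{L^1(\Omega_{Ts})}+\|\hat C-C\|_{L^1(\Omega_T)}\big).
\end{equation}
The constant $M$ is independent of the controls, and depends on $r,\hat r,C,\hat C$ only through an upper bound for them. Moreover,
\begin{equation}\label{geo}
p^{\sqrt{\beta\hat\beta}}\le\sqrt{p^\beta p^{\hat\beta}}\qquad\text{for all }\beta,\hat\beta\in\mathcal U .
\end{equation}
\end{Theorem}

\begin{proof}
Define the positive Volterra operator
\[
(\mathcal V_\beta b)(t)=\int_0^{s_f}r\beta\,\mathcal Sb\,ds=\int_{\{\tau:(t,\tau)\in\Lambda\}}(r\beta)(\psi(t,\tau),t)\,P(t,\tau)b(\tau)\,d\tau .
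\]
Its $m$th power has norm at most $(\|r\|_\infty\phi_mT)^m/m!$ on both $L^1(\Omega_T)$ and $L^\infty(\Omega_T)$. So (\ref{mild}) has the unique solution
\begin{equation}\label{series}
b=\sum_{m\ge0}\mathcal V_\beta^m\Big(C+\int_0^{s_f}r\beta p^\circ\,ds\Big).
\end{equation}
Estimate (\ref{lip}) follows from
\begin{equation}\label{diff}
\hat p-p^\beta=\mathcal S(1-\mathcal V_\beta)^{-1}\Big(\hat C-C+\int_0^{s_f}(\hat r\hat\beta-r\beta)\hat p\,ds\Big).
\end{equation}

For (\ref{geo}), let $F$ be a positive linear operator plus a fixed nonnegative function. For $y,z\ge0$ and every rational $c>0$, we have $F(\sqrt{yz})\le\frac12(cF(y)+c^{-1}F(z))$. The infimum over $c$ gives $F(\sqrt{yz})\le\sqrt{F(y)F(z)}$. Apply this to the maps $b\mapsto p^\circ+\mathcal Sb$ and $y\mapsto C+\int ry\,ds$, the latter with $y=\beta p$. By induction, (\ref{geo}) holds for the Picard iterates of (\ref{mild}) starting from $b=0$. It therefore holds in the limit.
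\end{proof}

Put $\mathcal N(\beta)=\int_{\Omega_{Ts}}p^\beta$. Let $q^\beta\in L^\infty(\Omega_T)$ represent the positive functional $z\mapsto\int_{\Omega_{Ts}}\mathcal S(1-\mathcal V_\beta)^{-1}z$ on $L^1(\Omega_T)$. This is the adjoint state at size zero: the total time lived by a newborn and its descendants. By (\ref{diff}),
\begin{equation}\label{adjoint}
\mathcal N(\hat\beta)-\mathcal N(\beta)=\int_{\Omega_{Ts}}(\hat\beta-\beta)\,r\,p^{\hat\beta}q^\beta .
\end{equation}

We next consider reproduction in short pulses. For the rest of this section, $\mu$ does not depend on $x$.

\begin{Definition}
A \textbf{network} consists of finitely many nodes and links. The nodes $i$ have distinct times $t_i\in(0,T)$, sources $C_i\ge0$ and values $c_i>0$. A link is a pair $e=(i,j)$ with $(t_j,t_i)\in\Lambda$, and it has a gain $m_e\ge0$. Put $K_e=K(t_j,t_i)$ and $w_e=w(t_j,t_i)$. A network control is a family $\bb=(\beta_e)$ of measurable functions $\Omega\to I$. Its state and cost are
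\begin{equation}\label{net}
b_j=C_j+\sum_{e=(i,j)}m_e\beta_eH_{K_e}b_i,\qquad
\mathcal J(\bb)=\sum_ic_i\int_\Omega b_i+\sum_ew_e\int_\Omega g(\beta_e).
\end{equation}
\end{Definition}

Given a network and a small $\delta>0$, let $T_i=(t_i,t_i+\delta)$. To a link $e=(i,j)$ we associate the window
\[
W_e=\{(\psi(t,\tau),t):\tau\in T_i,\ t\in T_j\}.
\]
The windows are open and disjoint. Let $W_0$ be the complement of their union in $(0,s_f)\times(0,T)$. Let $\vartheta=(\vartheta_i)$ be independent random times, with $\vartheta_i$ uniform on $T_i$. Let $\mathcal J_\vartheta$ be the cost (\ref{net}) with each $t_i$ replaced by $\vartheta_i$. A control $\beta\in\mathcal U$ gives the random network control $\bb^\vartheta$ with
\[
\beta_e^\vartheta=\beta(\psi(\vartheta_j,\vartheta_i),\vartheta_j,\cdot),\qquad e=(i,j).
\]

\begin{Theorem}\label{embed}
Let $f=p_0=0$. For each network and all small $\delta$, there are bounded nonnegative functions $r(s,t)$ and $C(t)$ such that
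\begin{equation}\label{exact}
J(\beta)=\delta^2\,\Ex\,\mathcal J_\vartheta(\bb^\vartheta)+\int_{W_0\times\Omega}g(\beta)\qquad\text{for all }\beta\in\mathcal U .
\end{equation}
Moreover, $\omega(\delta):=\sup_{\vartheta,\bb}|\mathcal J_\vartheta(\bb)-\mathcal J(\bb)|$ tends to $0$ as $\delta\to0$.
\end{Theorem}

\begin{proof}
Set
\[
C(t)=\frac{\delta c_jC_j}{\sigma(t)}\quad\text{on }T_j,\qquad
r(\psi(t,\tau),t)=\frac{m_e\,c_j\,\sigma(\tau)}{\delta\,c_i\,\sigma(t)\,\pi(t,\tau)}\quad\text{on }W_e,\ e=(i,j),
\]
and let both vanish elsewhere. Then $b=0$ outside the intervals $T_j$. On $T_j$ write $b(t)=\delta c_j\bar b_j(t)/\sigma(t)$. System (\ref{mild}) becomes
\[
\bar b_j(t)=C_j+\sum_{e=(i,j)}\frac{m_e}\delta\int_{T_i}\beta(\psi(t,\tau),t,\cdot)\,H_{K(t,\tau)}\bar b_i(\tau)\,d\tau .
\]
Let $b_i^\vartheta$ be the network state for the times $\vartheta$ and the control $\bb^\vartheta$. It does not depend on the times of nodes later than $i$. Induction in the order of the times therefore gives $\bar b_j(t)=\Ex[b_j^\vartheta\mid\vartheta_j=t]$. By (\ref{life}), $\mathcal N(\beta)=\delta^2\,\Ex\sum_jc_j\int_\Omega b_j^\vartheta$. A change of variables gives
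\[
\int_{W_e\times\Omega}g(\beta)=\delta^2\,\Ex\Big[w(\vartheta_j,\vartheta_i)\int_\Omega g(\beta_e^\vartheta)\Big].
\]
This proves (\ref{exact}). The last claim holds because $w$ and $K$ are continuous, each $K_e$ is positive, and $H_a$ is norm continuous on $L^2$ for $a>0$.
\end{proof}

\section{Optimal Control Problem}

\begin{Definition}
A control $\beta\in\mathcal U$ is \textbf{$\eta$-optimal} if $J(\beta)\le\inf_{\mathcal U}J+\eta$. It is \textbf{optimal} if this holds with $\eta=0$.
\end{Definition}

We begin with the question of uniqueness.

\begin{Theorem}\label{unique}
\textup{(a)} Let $g$ be geometrically convex. For all data satisfying \textup{(A1)--(A3)}, problem (\ref{problem}) has exactly one optimal control. It is the only $\beta\in\mathcal U$ such that
\begin{equation}\label{pmp}
\beta(s,t,x)\in\operatorname*{argmin}_{y\in I}\big\{r(s,t,x)p^\beta(s,t,x)q^\beta(t,x)\,y+g(y)\big\}\qquad\text{a.e.\ in }\Omega_{Ts}.
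\end{equation}

\textup{(b)} Suppose that $g$ is not geometrically convex. Let $\gamma=1$ and $\mu=f=p_0=0$. For any $\Omega,s_f,T,k$ there are bounded $r(s,t)\ge0$ and $C(t)\ge0$ for which (\ref{problem}) has at least two optimal controls.
\end{Theorem}

\begin{proof}
(a) Write $\beta=e^\xi$ and $G(\xi)=g(e^\xi)$. The admissible $\xi$ form a bounded closed convex subset of $L^2(\Omega_{Ts})$. By (\ref{lip}) and (\ref{geo}), $\mathcal N(e^\xi)$ is continuous and midpoint convex, hence convex. The functional $\int G(\xi)$ is also continuous and convex. Their sum is weakly lower semicontinuous, so it attains its infimum.

Let $\beta$ and $\hat\beta$ be optimal, and put $\tilde\beta=(\beta\hat\beta)^{1/2}$. By (\ref{geo}),
\[
J(\tilde\beta)\le\int\Big[\sqrt{p^\beta p^{\hat\beta}}+\tfrac12g(\beta)+\tfrac12g(\hat\beta)\Big]\le\tfrac12J(\beta)+\tfrac12J(\hat\beta).
\]
Equality must hold throughout, so the three controls have the same state $p$. Then (\ref{mild}) gives
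\[
\mathcal S\Big(\int_0^{s_f}rp\,\big(\beta+\hat\beta-2\tilde\beta\big)\,ds\Big)=0 .
\]
The integrand is nonnegative, and $\mathcal S$ annihilates no nonzero nonnegative function. Hence $\beta=\hat\beta$ where $rp>0$. Where $rp=0$, raising the control to $\phi_m$ leaves the state unchanged. Since $g$ is strictly decreasing, both controls equal $\phi_m$ there.

Put $\Pi=rp^\beta q^\beta$. By (\ref{adjoint}) and (\ref{lip}), the derivative of $\mathcal N(e^\xi)$ in the direction $\hat\xi-\xi$ is $\int\Pi e^\xi(\hat\xi-\xi)$. By convexity, $\xi$ is optimal exactly when
\[
\int\big[\Pi e^\xi(\hat\xi-\xi)+G(\hat\xi)-G(\xi)\big]\ge0\qquad\text{for all admissible }\hat\xi .
\]
This is equivalent to the same inequality at almost every point. The pointwise inequality says that $\xi$ minimizes the convex function $\hat\xi\mapsto\Pi e^{\hat\xi}+G(\hat\xi)$, which is (\ref{pmp}).

(b) Use the notation of Lemma \ref{switch}. Take a network $0\to1\to2$ with both gains equal to $1$, sources $1,\theta,0$ and values $1,\lambda\theta,\lambda$. Let $\beta_1,\beta_2$ be the controls on its two links. Since $w=1$, we have, with $a=K(\vartheta_2,\vartheta_1)$,
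\begin{equation}\label{chain}
\begin{split}
\mathcal J_\vartheta&=1+\lambda\langle\theta+\beta_2,H_a(\theta+\beta_1)\rangle+\int_\Omega\big[g(\beta_1)+g(\beta_2)\big]\\
&=1+\Ex\,\Phi(\beta_1(X_0),\beta_2(X_a)).
\end{split}
\end{equation}
The expectation here is over $X$. For the data of Theorem \ref{embed} it follows that $J\ge\delta^2(1+\min\Phi)$. Equality holds for the two controls that equal $y_-$ on one window, $y_+$ on the other, and $\phi_m$ on $W_0$.
\end{proof}

We turn to homogeneous habitats, starting with the cases in which patterns give no advantage.

\begin{Theorem}\label{flat}
Let the data be homogeneous.

\textup{(a)} If $g$ is geometrically convex, the optimal control is uniform.

\textup{(b)} If $k$ is constant on $[0,s_T]$, then for every $\beta\in\mathcal U$ there is a uniform control whose cost is at most $J(\beta)$.
\end{Theorem}

\begin{proof}
(a) The proof of Theorem \ref{unique}(a) gives a minimizer $\beta$ among uniform controls. The function $rp^\beta q^\beta$ does not depend on $x$, so uniform variations already give (\ref{pmp}). Thus $\beta$ is optimal in $\mathcal U$.

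(b) Let $k_0$ be the constant, so that $K(t,\tau)=k_0(t-\tau)$. Take a Borel version of $\beta$ with values in $I$, and define the random uniform control $\beta^X(s,t)=\beta(s,t,X_{k_0t})$. By (\ref{life}) and (\ref{series}), $\mathcal N(\beta)$ is a constant plus a sum of integrals of the expressions
\[
\int_\Omega\beta(s_m,t_m)H_{k_0(t_m-t_{m-1})}\cdots\beta(s_2,t_2)H_{k_0(t_2-t_1)}\beta(s_1,t_1)\,dx,\qquad t_1<\dots<t_m .
\]
The weights in these integrals are nonnegative and do not depend on $\beta$. By the Markov property, the displayed expression equals $\Ex\prod_j\beta^X(s_j,t_j)$. Tonelli's theorem gives $\mathcal N(\beta)=\Ex\mathcal N(\beta^X)$. Stationarity gives $\int g(\beta)=\Ex\int g(\beta^X)$. Hence $J(\beta^X)\le J(\beta)$ for some path.
\end{proof}

From now on we suppose that
\begin{equation}\label{H}
g\text{ is not geometrically convex},\qquad k\text{ is not constant on }[0,s_T],\qquad\mu=\mu(s,t).
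\end{equation}
Fix $\lambda,\theta,y_\pm$ as in Lemma \ref{switch}. Put $d=y_+-y_-$ and $Y_F=y_+-d\,\one_F$ for $F\subset\Omega$. We first force a pattern in a network.

\begin{Proposition}\label{network}
Assume (\ref{H}). Let $E\subset\Omega$ be a Borel set and let $\varepsilon>0$. There are a network, a constant $M$, and disjoint sets of links $L,L'$ with the following properties. The set $L$ consists of $N\ge2$ links without common nodes. The set $L'$ has at most $N$ links, and it is empty if $g$ is strictly concave. For $\iota\in\mathcal G$, let $\beta_e^\iota$ equal $Y_{\iota E}$ on $L$, $Y_{\Omega\setminus\iota E}$ on $L'$, and $\phi_m$ on all other links. Then every network control satisfies
\[
\dev(\bb):=\min_{\iota\in\mathcal G}\frac1N\sum_e\|\beta_e-\beta_e^\iota\|_1\le\varepsilon+M\big(\mathcal J(\bb)-\inf\mathcal J\big).
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: an interval of diffusion times.} There is $(\tau_2,\tau_1)\in\Lambda$ for which the continuous function
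\[
a(\alpha)=K(\alpha,\tau_1)+K(\tau_2,\alpha),\qquad\tau_1<\alpha<\tau_2,
\]
is not constant. Otherwise, letting $\alpha\to\tau_1$, we would have $K(\alpha,\tau_1)+K(\tau_2,\alpha)=K(\tau_2,\tau_1)$ for all such triples. Differentiating in $\tau_2$ and then letting $\alpha\to\tau_2$ would give $k(\psi(\tau_2,\tau_1))=k(0)$ on $\Lambda$, contrary to (\ref{H}).

Let $\mathcal I$ be the range of $a(\cdot)$, and take $\mathcal E$ from Proposition \ref{select}. Choose $\alpha_j$ with $a(\alpha_j)=a_j$. Let $\mathcal A_0\subset\mathcal A$ be a finite family containing $E$ and all sets that occur in $\mathcal E$. Fix an integer $N\ge2$ with $4\phi_m|\mathcal A_0|\le\varepsilon N$.

The network will depend on two small parameters: a coupling strength $\zeta$ and a time scale $h=h(\zeta)\le\zeta$. Its graph will not depend on them.

\emph{Step 2: the switches.} A switch $U$ is a chain of three nodes $U_0\to U_1\to U_2$, and it carries a label in $\mathcal A_0$. For each label we take one switch, called a sender, with node times within $h$ of $\tau_1$. We also take switches called receivers, with node times within $h$ of $\tau_2$. There are $n_B$ receivers with label $B$, where $n_E=N$ and $n_B=1$ otherwise.

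Put $\gamma_U=\gamma(0,\tau_1)$ for senders and $\gamma_U=\gamma(0,\tau_2)$ for receivers. The switch $U$ has
\[
\text{sources }1,\ \theta,\ 0,\qquad\text{values }1,\ \gamma_U\lambda_U\theta,\ \gamma_U\lambda_U,\qquad\text{gains }m_U,\ 1 .
\]
We take $(\lambda_U,m_U)=(\lambda,1)$, with one exception. If $g$ is strictly concave, all receivers have $(\lambda_U,m_U)=(g(\phi_l)/(\theta d),0)$. Put
\[
\Phi_U(y,z)=\lambda_U(\theta+m_Uy)(\theta+z)+g(y)+g(z).
\]
This function has exactly two minimizers. They are $(y_\mp,y_\pm)$ in the ordinary case. In the exceptional case they are $(\phi_m,y_\pm)$, because $\lambda_U\theta z+g(z)$ is strictly concave and has equal values at the ends of $I$.

Let $\beta_U,\beta_U'$ be the controls on the two links, and let $\nu_U$ be the number $K_e$ of the second link. As $h\to0$, we have $\nu_U\to0$, and both weights $w_e$ tend to $\gamma_U$. As in (\ref{chain}), the cost of the isolated switch is
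\[
1+\gamma_U\,\Ex\,\Phi_U\big(\beta_U(X_0),\beta_U'(X_{\nu_U})\big)
\]
up to an error that tends to zero with $h$, uniformly in the controls. We take $h$ so small that these errors add up to at most $\zeta^2$. An additional input $z(x)$ at $U_1$ increases the cost of the switch by exactly $\langle q_U,z\rangle$, where
\[
q_U=\gamma_U\lambda_UH_{\nu_U}(\theta+\beta_U').
\]

\emph{Step 3: the channels.} For each $j$ in (\ref{energy}) and each receiver $U$ with label $B_j$, add a node with source $0$, value $\zeta$ and time within $h$ of $\alpha_j$. Let $S$ be the sender with label $A_j$. Add a link $e$ of gain $\zeta\kappa$ from $S_o$ to the new node, and a link $e'$ of gain $1$ from the new node to $U_1$. The index $o\in\{1,2\}$ and the constant $\kappa>0$ of this channel are chosen in Step 5.

All node times can be taken distinct. For small $h$, all links are admissible, since $\Lambda$ is open and contains $(\alpha_j,\tau_1)$ and $(\tau_2,\alpha_j)$. No path passes through two channels. So each channel adds to $\mathcal J$ the control costs of its two links and the term
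\begin{equation}\label{channel}
\zeta\kappa\,\big\langle q_U,\ \beta_{e'}H_{K_{e'}}(\beta_eH_{K_e}b_{S_o})\big\rangle+O(\zeta^2).
\end{equation}
The $O(\zeta^2)$ term is the cost at the new node, and it is uniform in the controls.

\emph{Step 4: the states of the switches.} Define the defect
\[
R(\bb)=\sum_U\gamma_U\Big[\Ex\,\Phi_U\big(\beta_U(X_0),\beta_U'(X_{\nu_U})\big)-\min\Phi_U\Big]+\sum_{\text{channel links }e}w_e\int_\Omega g(\beta_e)\ \ge0 .
\]
For functions or numbers depending on $\bb$ and $\zeta$, write $F\approx F'$ if the following holds. For every $\eta>0$ there is $M_\eta$, independent of $\zeta$, such that
\[
\|F-F'\|_1\le\eta+M_\eta R(\bb)\qquad\text{for all }\bb\text{ and all sufficiently small }\zeta .
\]
This relation is preserved by sums, by products of uniformly bounded functions, by integration and by the operators $H_a$.

Fix a continuous $\ell\colon I\to[0,1]$ with $\ell(y_-)=1$ and $\ell(y_+)=0$. For the sender $S$ with label $A$, put $u_A=\ell(\beta_S)$. For a receiver $U$, put $v_U=\ell(\beta_U')$. Let $v_B$ be the average of $v_U$ over the receivers with label $B$. These functions determine $\mathcal E(u,v)$ and $D(v)$.

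If $F\in C(I^2)$ vanishes at both minimizers of $\Phi_U$, compactness gives $|F|\le\eta+M_\eta(\Phi_U-\min\Phi_U)$. Hence $\Ex|F(\beta_U(X_0),\beta_U'(X_{\nu_U}))|\approx0$. For the sender $S$ with label $A$, apply this to
\[
F(y,z)=y-y_++d\,\ell(y)\quad\text{and}\quad F(y,z)=z(\theta+y)-y_-(\theta+y_+)-\theta d\,\ell(y).
\]
In the second case, take the conditional expectation given $X_{\nu_S}$. We obtain
\begin{equation}\label{send}
b_{S_1}\approx\theta+y_+-d\,u_A,\qquad b_{S_2}\approx y_-(\theta+y_+)+\theta d\,H_{\nu_S}u_A .
\end{equation}
Note that $u_A$ enters these two expressions with opposite signs. In the same way, for a receiver,
\begin{equation}\label{receive}
\beta_U'\approx y_+-d\,v_U,\qquad
\beta_U\approx\begin{cases}y_-+d\,v_U&\text{in the ordinary case},\\ \phi_m&\text{in the exceptional case}.\end{cases}
\end{equation}
On channel links $\beta_e\approx\phi_m$, since $g$ vanishes only at $\phi_m$.

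\emph{Step 5: building $\mathcal E$.} As $\zeta\to0$, we have $K_e+K_{e'}\to a_j>0$ and $\nu_S,\nu_U\to0$. We use (\ref{send}), (\ref{receive}) and the norm continuity of $H_a$ at $a_j$. The inner product in (\ref{channel}) is then
\[
\approx\phi_m^2\gamma_U\lambda_U\,\big\langle\theta+y_+-d\,v_U,\ H_{a_j}(\text{const}+d_ou_{A_j})\big\rangle,\qquad d_1=-d,\quad d_2=\theta d .
\]
Choose $o$ and $\kappa>0$ so that $-\kappa\phi_m^2\gamma_U\lambda_Ud\,d_o=\kappa_j/n_{B_j}$. The channels then produce the bilinear part of $\mathcal E$, together with constants and multiples of $\int u_A$ and $\int v_U$.

We now correct these linear terms. Changing the value of $S_1$ by $\zeta c$ adds $\zeta c\int b_{S_1}$ to the cost. Changing the source of $U_1$ in a receiver by $\zeta c$ adds $\zeta c\int q_U$. By (\ref{send}) and (\ref{receive}), suitable constants $c\in\mathbb R$ give any desired multiples of $\int u_A$ and $\int v_U$. We choose them to match $\mathcal L$. The altered values and sources remain positive for small $\zeta$. Altogether, with $c_\zeta$ independent of $\bb$,
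\begin{equation}\label{expand}
\mathcal J(\bb)=c_\zeta+R(\bb)+\zeta Q(\bb),\qquad Q(\bb)\approx\mathcal E(u,v).
\end{equation}

\emph{Step 6: comparison.} Define a control $\bb^*$ as follows. It equals $\phi_m$ on channel links. On a switch with label $A$, the pair $(\beta_U(x),\beta_U'(x))$ is the minimizer of $\Phi_U$ that makes $u_A(x)$, respectively $v_U(x)$, equal to $\one_A(x)$. For this control $\mathcal E=0$. Its defect is at most a constant times
\[
\sum_U\mathbb P\big(\one_A(X_0)\ne\one_A(X_{\nu_U})\big)=2\sum_U\langle\one_A,\one_A-H_{\nu_U}\one_A\rangle,
\]
where $A$ is the label of $U$. This tends to zero with $h$. Our last requirement on $h(\zeta)$ is $R(\bb^*)\le\zeta^2$.

For small $\zeta$, (\ref{expand}) gives $Q(\bb^*)\le2\varepsilon$. With Proposition \ref{select} it also gives $Q(\bb)\ge D(v)-2\varepsilon-M_\varepsilon R(\bb)$. Hence, for small $\zeta$ and all $\bb$,
\begin{equation}\label{gap}
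\mathcal J(\bb)-\inf\mathcal J\ge\mathcal J(\bb)-\mathcal J(\bb^*)\ge\tfrac12R(\bb)+\zeta\big(D(v)-5\varepsilon\big).
\end{equation}

Let $L$ consist of the second links of the $N$ receivers with label $E$. Let $L'$ consist of their first links in the ordinary case, and let it be empty in the exceptional case. By (\ref{affine}), the average of $\|v_U-\one_{\iota E}\|_1$ over these receivers equals $\|v_E-\one_{\iota E}\|_1$. The other switches have at most $4|\mathcal A_0|$ links, which contribute at most $\varepsilon$ to $\dev(\bb)$. By (\ref{receive}) and the relation $\beta_e\approx\phi_m$ on channels,
\[
\dev(\bb)\le2d\,D(v)+2\varepsilon+M'R(\bb),
\]
with $M'$ independent of $\zeta$. Fix $\zeta$ so small that also $\zeta M'\le d$. Then (\ref{gap}) yields
\[
\dev(\bb)\le(2+10d)\varepsilon+\frac{2d}\zeta\big(\mathcal J(\bb)-\inf\mathcal J\big).
\]
Since $\varepsilon$ was arbitrary, the proposition follows.
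\end{proof}

Given disjoint sets $W,W'\subset(0,s_f)\times(0,T)$ and a set $F\subset\Omega$, define the control
\[
\beta_F(s,t,x)=\begin{cases}Y_F(x),&(s,t)\in W,\\ Y_{\Omega\setminus F}(x),&(s,t)\in W',\\ \phi_m,&\text{otherwise}.\end{cases}
\]
It applies the stronger treatment inside $F$ for sizes and times in $W$, and outside $F$ for those in $W'$. It applies no treatment at other sizes and times. We can now prove the main result.

\begin{Theorem}\label{main}
Let $\Omega,s_f,T,\gamma,k,\mu,g$ satisfy \textup{(A1)--(A4)} and (\ref{H}), and let $f=p_0=0$. Let $E\subset\Omega$ be measurable and let $\varepsilon>0$. Then there are smooth positive functions $r(s,t)$ and $C(t)$, disjoint open sets $W\ne\emptyset$ and $W'$, and a number $\eta>0$ such that every $\eta$-optimal control $\beta$ satisfies
\begin{equation}\label{pattern}
\min_{\iota\in\mathcal G}\|\beta-\beta_{\iota E}\|_{L^1(\Omega_{Ts})}\le\varepsilon|W| .
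\end{equation}
If $g$ is strictly concave, in particular if $g=g_1$, one can take $W'=\emptyset$. Then $\beta_{\iota E}$ equals $\phi_l$ on $W\times\iota E$ and $\phi_m$ everywhere else.
\end{Theorem}

\begin{proof}
We may assume that $E$ is Borel. Take the network of Proposition \ref{network} and the data of Theorem \ref{embed}. Put $W=\bigcup_{e\in L}W_e$ and $W'=\bigcup_{e\in L'}W_e$. Then $|W|\ge N\delta^2w_{\min}$.

In (\ref{exact}), use controls that are independent of $(s,t)$ on each window and equal $\phi_m$ on $W_0$. This shows that $\inf J\le\delta^2(\inf\mathcal J+\omega(\delta))$. Let $\beta$ be $\eta$-optimal. By (\ref{exact}),
\[
\Ex\,\mathcal J(\bb^\vartheta)-\inf\mathcal J\le2\omega(\delta)+\eta\delta^{-2},\qquad\int_{W_0\times\Omega}g(\beta)\le\eta .
\]
We choose first $\delta$ and then $\eta$ small. By Proposition \ref{network}, and since $g$ vanishes only at $\phi_m$, every $\eta$-optimal control then satisfies
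\begin{equation}\label{small}
\Ex\,\dev(\bb^\vartheta)\le2\varepsilon,\qquad\int_{W_0\times\Omega}(\phi_m-\beta)\le\varepsilon|W| .
\end{equation}

We next show that a single isometry serves for the whole control. Choose a measurable minimizer $\iota(\vartheta)$ in the definition of $\dev(\bb^\vartheta)$. This is possible because $\mathcal G$ is compact and the sum is continuous in $\iota$. Put $Y=Y_{\iota(\vartheta)E}$. By (\ref{small}), there are distinct $e,e'\in L$ with
\[
\Ex\|\beta_e^\vartheta-Y\|_1+\Ex\|\beta_{e'}^\vartheta-Y\|_1\le4\varepsilon .
\]
These links have no common node, so $\beta_e^\vartheta$ and $\beta_{e'}^\vartheta$ are independent. Hence some nonrandom function $F$, a value of $\beta_{e'}^\vartheta$, satisfies $\Ex\|\beta_e^\vartheta-F\|_1\le4\varepsilon$. Then $\Ex\|Y-F\|_1\le8\varepsilon$. So there is $\iota_0\in\mathcal G$ with $\|Y_{\iota_0E}-F\|_1\le8\varepsilon$, and therefore $\Ex\|Y-Y_{\iota_0E}\|_1\le16\varepsilon$. Since $L\cup L'$ has at most $2N$ links,
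\[
\frac1N\sum_e\Ex\|\beta_e^\vartheta-\beta_e^{\iota_0}\|_1\le2\varepsilon+32\varepsilon .
\]
Changing variables in each window and using (\ref{small}), we obtain
\[
\|\beta-\beta_{\iota_0E}\|_{L^1(\Omega_{Ts})}\le\Big(1+34\,\frac{w_{\max}}{w_{\min}}\Big)\varepsilon|W| .
\]
The factor does not depend on the network. After renaming $\varepsilon$, this is (\ref{pattern}).

Finally, approximate $r$ and $C$ in $L^1$ by uniformly bounded, smooth and positive functions. By (\ref{lip}), we can do this so that $J$ changes by at most $\eta/4$ on all of $\mathcal U$. Every $\eta/2$-optimal control for the new data is then $\eta$-optimal for the old data, and so satisfies (\ref{pattern}).
\end{proof}

\begin{Corollary}
Fix $\Omega,s_f,T,\gamma,k,g$ and $\mu=\mu(s,t)$. The infimum of $J$ over uniform controls equals its infimum over $\mathcal U$ for all homogeneous $r,f,C,p_0$ if and only if $g$ is geometrically convex or $k$ is constant on $[0,s_T]$.
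\end{Corollary}

\begin{proof}
Sufficiency is Theorem \ref{flat}. For necessity, apply Theorem \ref{main} with $|E|=\frac12$ and $\varepsilon<d/2$. A uniform control has distance at least $d|W|/2$ from every $\beta_{\iota E}$. So no uniform control is $\eta$-optimal.
\end{proof}

\begin{Remark}
The isometry in (\ref{pattern}) cannot be omitted, because $J$ is invariant under $\mathcal G$ for homogeneous data. In a habitat without symmetries, the region $E$ itself is selected.

Theorem \ref{main} applies to every optimal control and to the tail of every minimizing sequence. It does not assert that the infimum is attained. It gives no explicit lower bound for the saving over uniform controls. Whether every pattern can be forced with time-independent $r$ and $C$ is left open.
\end{Remark}

\end{document}
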